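# A Short Proof of the Regret Bound for Safe Reinforcement Learning via a Quadratic Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic tabular constrained Markov decision processes in which every executed policy must respect a cost budget $\bar C$, and a baseline policy of cost $\bar C_b<\bar C$ is known. Yu, Lee, Overman, and Lee (2024) state that their algorithm DOPE+ is safe in this sense and has regret $\widetilde{\mathcal O}((\bar C-\bar C_b)^{-1}H^{2.5}S\sqrt{AK})$, for horizon $H$, $S$ states, $A$ actions, and $K$ episodes. We derive these guarantees from one comparison inequality, proved by backward induction on a quadratic function of the value. The argument recovers their pessimism theorem, with its constants, and their safety theorem. Their regret theorem needs a correction, because DOPE+ as printed has linear regret on a three-armed bandit. After moving one truncation and lengthening the initial phase, we prove the full regret bound under the same assumptions, with a smaller lower-order term.

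## 1 Introduction

In safe reinforcement learning, an agent must keep its costs under control while it is still learning the environment. The usual model is a constrained Markov decision process (CMDP), in which a policy is admissible if its expected cost over an episode is within a budget (Altman, 1999).

One may ask that the sum of the budget overruns grow slowly, or that the sum of their positive parts do so (Efroni et al., 2020). The strictest requirement, *zero constraint violation*, allows no overrun in any episode. Given a baseline policy with slack $\Delta=\bar C-\bar C_b>0$, Liu et al. (2021) met this requirement with sublinear regret. The algorithm DOPE of Bura et al. (2022) saved a factor $\sqrt S$ in the regret. Yu et al. (2024) then proposed DOPE+, whose smaller pessimism term is designed to save a further factor $\sqrt H$. Their main theorem asserts zero violation with probability at least $1-14\delta$, and regret

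$$
\widetilde{\mathcal O}\left(\frac{H}{\Delta}\left(H^{1.5}S\sqrt{AK}+\frac{H^4S^3A}{\Delta}\right)\right) \tag{1}
$$

with probability at least $1-16\delta$.

That last factor $\sqrt H$ takes considerable work. Their analysis applies the value difference lemma twice, estimates a second-order error over pairs of steps, and proves a law of total variance and a second-moment bound. A separate martingale analysis then handles the transition error in the regret. This leads to our question.

> *Can zero constraint violation and the bound (1) be obtained from a single elementary estimate?*

**Our Contributions.** They can, once the algorithm is corrected. Table 1 compares the resulting bounds.

- We prove an inequality comparing the values of a policy under any two kernels in the confidence set (Lemma 3). It yields the pessimism theorem of Yu et al. for their exact function $U_k$, and even for $\min\{2H,U_k\}$ (Theorem 2).
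- We prove zero violation and (1) with probability at least $1-9\delta$, improving the second term by a factor $H/\Delta$ (Theorems 5 and 6). The algorithm is DOPE+ with two changes: it truncates the pessimism term instead of the reward estimator, and it runs the baseline for longer.
- We show that a correction cannot be avoided. The printed initial phase is too short to make the planning problem feasible, and the printed reward estimator can cause linear regret for every length of that phase (Proposition 9).

**Table 1.** Regret bounds under zero constraint violation, up to logarithmic factors. The first two rows show leading terms only.

| Algorithm | Regret |
|---|---|
| OptPess-LP (Liu et al., 2021) | $\Delta^{-1}H^3S^{1.5}\sqrt{AK}$ |
| DOPE (Bura et al., 2022) | $\Delta^{-1}H^3S\sqrt{AK}$ |
| S-OPS, as analyzed by Zuo and Stradi (2026) | $\Delta^{-1}H^3S\sqrt{AK}+\Delta^{-1}H^4S^3A$ |
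| DOPE+, as stated by Yu et al. (2024) | $\Delta^{-1}H^{2.5}S\sqrt{AK}+\Delta^{-2}H^5S^3A$ |
| **Truncated DOPE+ (Theorem 6)** | $\Delta^{-1}H^{2.5}S\sqrt{AK}+\Delta^{-1}H^4S^3A$ |

Changing the transition kernel for one step moves the expected next value by an amount governed by its standard deviation. If we track a convex quadratic function of the value, the gap in Jensen's inequality is a multiple of the variance, and it absorbs this error at the same step. No sum of variances is ever formed.

The idea of adding a quadratic term to the induction hypothesis comes from the quasi-optimism analysis of Lee and Oh (2025) for unconstrained MDPs. We use it for an arbitrary policy, payoff, and pair of kernels. In this form it controls the cost, the reward, and the exploration bonus itself. The only results we use without proof are standard scalar concentration inequalities. Appendix A discusses further related work.

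All statements about DOPE+ refer to the arXiv version of October 2024. We have not checked the text of the later journal version.

## 2 Problem Setting

There are $S$ states, $A$ actions, and $H$ steps per episode. The initial state has a known distribution $p$. The transition kernel $P(s'\mid s,a,h)$, the mean reward $f(s,a,h)\in[0,1]$, and the mean cost $g(s,a,h)\in[0,1]$ are unknown. At each visited triple $(s,a,h)$, the agent observes $f$ and $g$ corrupted by independent noise. Each noise variable $\zeta$ satisfies $\mathbb E e^{u\zeta}\le e^{u^2/4}$ for all real $u$.

A policy $\pi$ chooses action $a$ with probability $\pi(a\mid s,h)$. For a kernel $Q$ and a function $\ell$ of $(s,a,h)$, define

$$
V_h^\pi(s;\ell,Q)=\mathbb E\Big[\sum_{j=h}^H\ell(s_j,a_j,j)\ \Big|\ \pi,Q,s_h=s\Big],\qquad V^\pi(\ell,Q)=\mathbb E_{s\sim p}V_1^\pi(s;\ell,Q),
$$

with $V^\pi_{H+1}=0$. The value is linear and monotone in $\ell$, and $V^\pi(1,Q)=H$. Operations and inequalities between functions are pointwise.

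Fix a budget $\bar C\in(0,H)$, and let $\pi^*$ maximize $V^\pi(f,P)$ subject to $V^\pi(g,P)\le\bar C$. The agent plays $\vec\pi=(\pi_1,\dots,\pi_K)$, choosing each policy from the data of earlier episodes. It is judged by

$$
\mathrm{Regret}(\vec\pi)=\sum_{k=1}^K\big(V^{\pi^*}(f,P)-V^{\pi_k}(f,P)\big),\qquad
\mathrm{Violation}(\vec\pi)=\sum_{k=1}^K\max\{0,V^{\pi_k}(g,P)-\bar C\}.
$$

**Assumption 1.** A policy $\pi_b$ is given together with its cost $\bar C_b=V^{\pi_b}(g,P)$, and $\bar C_b<\bar C$.

Throughout, we write

$$
\Delta=\bar C-\bar C_b,\qquad \beta=H/\Delta\ge1,\qquad L=\ln(HSAK/\delta).
$$

We take $0<\delta<1/9$, since the guarantees are vacuous for larger $\delta$. In particular, $L\ge1$.

## 3 Model Estimators

Section 3.1 recalls the confidence sets of DOPE+, which we leave unchanged. Section 3.2 defines the function estimators and states the pessimism theorem, and Section 3.3 proves it.

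### 3.1 Confidence Sets and Intervals

Let $N_k(s,a,h)$ count the visits to $(s,a,h)$ before episode $k$. Let $\bar P_k$, $\bar f_k$, and $\bar g_k$ be the empirical transition frequencies, rewards, and costs over these visits, all set to zero where $N_k=0$. Put

$$
n_k=\max\{1,N_k-1\},\qquad x_k=\frac{HSL}{n_k},\qquad R_k=\sqrt{\frac{L}{\max\{1,N_k\}}}.
$$

The confidence set $\mathcal P_k$ consists of the transition kernels $Q$ that satisfy, at every $(s,a,s',h)$,

$$
|Q-\bar P_k|\le 2\sqrt{\frac{\bar P_kL}{n_k}}+\frac{14L}{3n_k}. \tag{2}
$$

**Lemma 1.** *For any learning algorithm, the following hold together with probability at least $1-9\delta$.*

- (a) $P\in\mathcal P_k$ *for all* $k\le K$.
- (b) $|\bar f_k-f|\le R_k$ *and* $|\bar g_k-g|\le R_k$ *for all* $k\le K$.
- (c) $\sum_{k=1}^KV^{\pi_k}(x_k,P)\le 8H^2S^2AL^2$.

We call this the *good event* $\mathcal E$. Its standard proof is in Appendix B. Everything else in the proofs of the upper bounds is deterministic.

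### 3.2 Truncated Function Estimators

The pessimism term of Yu et al. (2024) is

$$
U_k=8\sqrt H\left(2\sqrt{\frac{SL}{n_k}}+\frac{14SL}{3n_k}\right)+4S\sqrt{\frac{HA}{K}}+\frac{2L\sqrt{HK/A}+\eta}{n_k},
$$

where $\eta=(19HS+2H^{1.5}S+10^4H^2S^2)L^2$. Collecting terms, we can write it as

$$
U_k=\theta+16\sqrt{x_k}+\Big(\frac8\theta+\kappa\Big)x_k,\qquad \theta=4S\sqrt{\frac{HA}{K}},\qquad \kappa=\frac{112}{3\sqrt H}+\frac{\eta}{HSL}. \tag{3}
$$

About $\kappa$ we use only that $312HL\le\kappa=\mathcal O(HSL)$. Define the truncated term

$$
\widetilde U_k=\min\{2H,U_k\}.
$$

**Theorem 2.** *For every policy $\pi$, every $\ell$ with values in $[0,1]$, and all $Q,Q'\in\mathcal P_k$,*

$$
|V^\pi(\ell,Q')-V^\pi(\ell,Q)|\le V^\pi(\widetilde U_k,Q)\le V^\pi(U_k,Q).
$$

On $\mathcal E$ we may take $Q'=P$, which gives the theorem in Section 3.2 of Yu et al. (2024).

Our cost and reward estimators are

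$$
\widehat g_k=\bar g_k+R_k+\widetilde U_k,\qquad \widehat f_k=\bar f_k+\beta(3R_k+\widetilde U_k). \tag{4}
$$

For comparison, DOPE+ uses

$$
\widehat g_k^{\,\circ}=\bar g_k+R_k+U_k,\qquad \widehat f_k^{\,\circ}=\min\{B,\ \bar f_k+\beta(3R_k+U_k)\},\qquad B=1+\sqrt L. \tag{5}
$$

The two pairs differ only in the truncation.

Let $W_k=2R_k+\widetilde U_k$ denote the total width. On $\mathcal E$, Lemma 1(b) and $\beta\ge1$ give

$$
g+\widetilde U_k\le\widehat g_k\le g+W_k,\qquad f+\beta W_k\le\widehat f_k\le f+2\beta W_k. \tag{6}
$$

Since $R_k\le\sqrt{x_k}$ and $18\sqrt{x_k}\le9\theta+9x_k/\theta$, we also have

$$
W_k\le 2R_k+U_k\le Z_k:=10\theta+\Big(\frac{17}{\theta}+\kappa\Big)x_k. \tag{7}
$$

Substituting the value of $\theta$ and using Lemma 1(c), we obtain on $\mathcal E$

$$
\sum_{k=1}^KV^{\pi_k}(Z_k,P)\le\Gamma:=74H^{1.5}S\sqrt{AK}\,L^2+8\kappa H^2S^2AL^2. \tag{8}
$$

### 3.3 Proof of Theorem 2

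The following lemma is the main step of the paper.

**Lemma 3.** *Let $\pi$ be a policy, let $\ell$ take values in $[0,1]$, and let $Q,Q'\in\mathcal P_k$. For every $\lambda\in(0,1]$,*

$$
V^\pi(\ell,Q')\le V^\pi\big((1+\lambda)\ell+b,\ Q\big),\qquad\text{where}\quad b=\min\Big\{2H-2,\ \Big(\frac8\lambda+70\Big)x_k\Big\}.
$$

**Proof.** Let

$$
\phi(u)=u+\frac{\lambda u^2}{2H}.
$$

On $[0,H]$ this function is increasing, convex, and $(1+\lambda)$-Lipschitz, and $u\le\phi(u)\le2u$.

*One step.* Fix $(s,a,h)$. Let $q,q',\bar q$ be the corresponding rows of $Q,Q',\bar P_k$, and put $t=L/n_k$ and $x=x_k=HSt$. By (2), $(\sqrt{\bar q}-\sqrt t)^2\le q+17t/3$, so $\sqrt{\bar q}\le\sqrt q+3.4\sqrt t$. Applying (2) to both kernels now gives

$$
|q'-q|\le4\sqrt{\bar qt}+28t/3\le4\sqrt{qt}+23t.
$$

Let $v$ be a function of the next state with values in $[0,H-1]$. Write $qv$ for its mean under $q$, and write its variance under $q$ as $Hy^2$ with $y\ge0$. By the Cauchy–Schwarz inequality,

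$$
|q'v-qv|=\Big|\sum_{s'}(q'-q)(s')\,(v(s')-qv)\Big|\le4y\sqrt x+23x.
$$

As $\phi$ is quadratic, $q\phi(v)=\phi(qv)+\lambda y^2/2$. Using the Lipschitz bound and then maximizing over $y$, we get

$$
\begin{aligned}
\phi(q'v)-q\phi(v)&\le(1+\lambda)(4y\sqrt x+23x)-\frac{\lambda y^2}{2}\\
&\le\Big(\frac{8(1+\lambda)^2}{\lambda}+46\Big)x\le\Big(\frac8\lambda+70\Big)x.
\end{aligned}
$$

The left side is also at most $\phi(H-1)\le2H-2$. Hence

$$
\phi(q'v)\le b(s,a,h)+q\phi(v). \tag{9}
$$

*Induction.* Let $v_h=V_h^\pi(\cdot\,;\ell,Q')$, which takes values in $[0,H-h+1]$. The Bellman equation and convexity, followed by the Lipschitz bound and (9), give

$$
\phi(v_h(s))\le\mathbb E_a\,\phi(\ell+q'v_{h+1})\le\mathbb E_a\big[(1+\lambda)\ell+b+q\phi(v_{h+1})\big].
$$

Here $a\sim\pi(\cdot\mid s,h)$, and $\ell,b,q,q'$ are taken at $(s,a,h)$. Since $\phi(v_{H+1})=0$, backward induction yields $\phi(v_h)\le V_h^\pi(\cdot\,;(1+\lambda)\ell+b,Q)$ for all $h$. To finish, use $v_1\le\phi(v_1)$ and average over the initial state. ∎

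**Proof of Theorem 2.** If $\theta>1$, then $\widetilde U_k\ge1$, so $V^\pi(\widetilde U_k,Q)\ge H$ and the claim is trivial. Otherwise, apply Lemma 3 with $\lambda=\theta$. By (3) and $\kappa\ge70$, we have $\theta\ell+b\le\theta+b\le\widetilde U_k$. Therefore

$$
V^\pi(\ell,Q')-V^\pi(\ell,Q)\le V^\pi(\widetilde U_k,Q).
$$

Replacing $\ell$ by $1-\ell$ changes the sign of the left side. ∎

## 4 Algorithm

The planning problem in episode $k$ is

$$
(\pi_k,P_k)\in\operatorname*{argmax}_{\pi,\ Q\in\mathcal P_k}\big\{V^\pi(\widehat f_k,Q):\ V^\pi(\widehat g_k,Q)\le\bar C\big\}. \tag{10}
$$

By compactness, a maximizer exists whenever the problem is feasible. Only the coefficients differ from those of DOPE and DOPE+, so the same extended linear program solves it (Efroni et al., 2020; Bura et al., 2022).

> **Algorithm 1 (Truncated DOPE+).** Set $K_0=\lceil\Gamma/\Delta\rceil$, with $\Gamma$ from (8). For $k=1,\dots,K$:
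>
> 1. Form $\mathcal P_k$ and the estimators (4) from the earlier episodes.
> 2. If $k\le K_0$ or (10) is infeasible, let $\pi_k=\pi_b$. Otherwise, obtain $(\pi_k,P_k)$ from (10).
> 3. Run $\pi_k$ for one episode and record the transitions, rewards, and costs.

On the good event, infeasibility does not occur after the initial phase. The proof is the monotonicity argument of Bura et al. (2022).

**Lemma 4.** *On $\mathcal E$, for $K_0<k\le K$, we have $V^{\pi_b}(W_k,P)\le\Delta$, and $(\pi_b,P)$ is feasible for (10).*

**Proof.** The width $W_j$ is nonincreasing in $j$, and $\pi_j=\pi_b$ for $j\le K_0$. By (7) and (8),

$$
K_0V^{\pi_b}(W_k,P)\le\sum_{j=1}^{K_0}V^{\pi_j}(W_j,P)\le\Gamma\le K_0\Delta.
$$

Then (6) gives $V^{\pi_b}(\widehat g_k,P)\le\bar C_b+\Delta=\bar C$, and $P\in\mathcal P_k$ by Lemma 1(a). ∎

## 5 Regret Analysis of Truncated DOPE+

Both guarantees hold on $\mathcal E$, so they hold together with probability at least $1-9\delta$.

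**Theorem 5.** *On $\mathcal E$, Algorithm 1 satisfies $\mathrm{Violation}(\vec\pi)=0$. The same is true with the original estimators (5) and any choice of $K_0$.*

**Theorem 6.** *On $\mathcal E$, Algorithm 1 satisfies*

$$
\mathrm{Regret}(\vec\pi)\le11\beta\Gamma=\mathcal O\left(\frac{H}{\bar C-\bar C_b}\Big(H^{1.5}S\sqrt{AK}\,L^2+H^3S^3AL^3\Big)\right).
$$

**Remark 7.** Since $H/\Delta\ge1$, Theorem 6 implies (1) for all values of the parameters. We kept the original $\kappa$ to stay close to DOPE+. The proofs are unchanged if $U_k$ is defined by (3) with $\kappa=312HL$, and then $S^3$ improves to $S^2$.

### 5.1 Constraint Violation Analysis

The baseline is safe by Assumption 1. If $(\pi_k,P_k)$ comes from (10), then Theorem 2 and (6) give

$$
V^{\pi_k}(g,P)\le V^{\pi_k}(g+\widetilde U_k,P_k)\le V^{\pi_k}(\widehat g_k,P_k)\le\bar C.
$$

The same chain applies to (5), because $\widehat g_k^{\,\circ}\ge\widehat g_k$. This proves Theorem 5. ∎

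### 5.2 Regret Decomposition

We first show that (10) is optimistic. The proof mixes $\pi^*$ with the baseline, following Liu et al. (2021) and Bura et al. (2022).

**Lemma 8.** *On $\mathcal E$, for $K_0<k\le K$, we have $V^{\pi^*}(f,P)\le V^{\pi_k}(\widehat f_k,P_k)$.*

**Proof.** For $\alpha\in[0,1]$, consider following $\pi_b$ for a whole episode with probability $\alpha$, and $\pi^*$ otherwise. Let $\rho(s,a,h)$ be the resulting probability of visiting $(s,a,h)$ under $P$. Define the policy $\pi^\alpha(a\mid s,h)\propto\rho(s,a,h)$, arbitrarily at unreached states. By induction on $h$, its visiting probabilities are also $\rho$. Thus, for every $\ell$,

$$
V^{\pi^\alpha}(\ell,P)=(1-\alpha)V^{\pi^*}(\ell,P)+\alpha V^{\pi_b}(\ell,P).
$$

The affine function $\alpha\mapsto V^{\pi^\alpha}(W_k,P)-\alpha\Delta$ is nonnegative at $0$ and, by Lemma 4, nonpositive at $1$. Choose $\alpha$ where it vanishes. Then (6) gives

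$$
\begin{aligned}
V^{\pi^\alpha}(\widehat g_k,P)&\le(\bar C-\alpha\Delta)+\alpha\Delta=\bar C,\\
V^{\pi^\alpha}(\widehat f_k,P)&\ge\big(V^{\pi^*}(f,P)-\alpha H\big)+\beta\alpha\Delta=V^{\pi^*}(f,P).
\end{aligned}
$$

So $(\pi^\alpha,P)$ is feasible for (10), with objective value at least $V^{\pi^*}(f,P)$. ∎

**Proof of Theorem 6.** Let $K_0<k\le K$. Lemma 8, (6), and Theorem 2 give, in this order,

$$
\begin{aligned}
V^{\pi^*}(f,P)-V^{\pi_k}(f,P)&\le V^{\pi_k}(\widehat f_k,P_k)-V^{\pi_k}(f,P)\\
&\le2\beta V^{\pi_k}(W_k,P_k)+V^{\pi_k}(f,P_k)-V^{\pi_k}(f,P)\\
&\le3\beta V^{\pi_k}(W_k,P_k).
\end{aligned}
$$

It remains to pass from $P_k$ to $P$. The truncation ensures that $0\le W_k\le2\sqrt L+2H\le4HL$. We may therefore apply Lemma 3 with $\ell=W_k/(4HL)$, $\lambda=1$, $Q'=P_k$, and $Q=P$. By (7) and $\kappa\ge312HL$,

$$
V^{\pi_k}(W_k,P_k)\le V^{\pi_k}(2W_k+312HL\,x_k,\ P)\le3V^{\pi_k}(Z_k,P).
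$$

Each episode of the initial phase contributes at most $H$ to the regret. Summing and using (8),

$$
\mathrm{Regret}(\vec\pi)\le HK_0+9\beta\Gamma\le H+10\beta\Gamma\le11\beta\Gamma.\qquad∎
$$

## 6 Counterexample for the Original Estimators

This section explains why we changed the algorithm. It is not used in the proofs above.

Take $H=S=1$, three actions, and noiseless observations, with

$$
f=(0,1,1),\qquad g=(0,1,0),\qquad \bar C=\tfrac13,\qquad \pi_b=\big(\tfrac56,\tfrac16,0\big).
$$

Then $\Delta=1/6$ and $\beta=6$. The optimal policy plays action 3 and has value $1$. The printed DOPE+ is undefined when its planning problem is infeasible. We let it play $\pi_b$ in that case, in line with the experiments of Yu et al. (2024).

**Proposition 9.** *Fix $\delta$ and run DOPE+, with the estimators (5), on this instance.*

- (a) *The planning problem is infeasible in every episode $k\le\lceil\sqrt K\rceil$.*
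- (b) *For any $K_0=K_0(K)$ and any tie-breaking rule, $\mathrm{Regret}(\vec\pi)\ge2K/3$ with probability tending to $1$ as $K\to\infty$.*

**Proof.** Put $m=\lceil\sqrt K\rceil$. Here $8/\theta=2\sqrt{K/3}\ge\sqrt K$, so (3) gives

$$
\widehat g_k^{\,\circ}\ge U_k\ge\sqrt K\,L/n_k. \tag{11}
$$

For $k\le m$ we have $n_k\le\sqrt K$. Every action then has estimated cost at least $L>\bar C$, which proves (a).

For (b), note that $\widehat g_k^{\,\circ}(2)\ge1$ whether or not action 2 has been tried. Hence $\pi_k(2)\le1/3$ in every episode, and $\pi_k(2)=1/6$ for $k\le m$ by (a). Azuma's inequality states that a sum of $n$ martingale differences bounded by $1$ in absolute value exceeds $r>0$ with probability at most $e^{-r^2/(2n)}$. So, outside an event of probability at most $e^{-m/288}+Ke^{-m/72}=o(1)$,

$$
m/12\le N_k(2)\le(k-1)/2\qquad\text{for all }m<k\le K. \tag{12}
$$

Assume (12), and let $K$ be large. We show by induction that $\pi_k(3)=0$ for all $k$. This is clear whenever $\pi_k=\pi_b$. So let $k>m$, and let $\pi_k$ solve the planning problem.

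By the induction hypothesis, $N_k(3)=0$. Thus (12) gives $N_k(1)\ge N_k(2)\ge\sqrt K/12$. It follows from (7) that $\widehat g_k^{\,\circ}(2)=\mathcal O(L)$, whereas $\widehat g_k^{\,\circ}(3)\ge\sqrt K\,L$ by (11). For large $K$, therefore,

$$
\widehat g_k^{\,\circ}(3)>(B+1)\,\widehat g_k^{\,\circ}(2). \tag{13}
$$

Actions 2 and 3 both have estimated cost at least $1$, so feasibility forces $\pi_k(1)\ge2/3$ and $\widehat g_k^{\,\circ}(1)\le1/3$. The reward bonus $u=6(3R_k+U_k)$ then satisfies $u(1)\le18\,\widehat g_k^{\,\circ}(1)\le6\le B-1$. Also $u(2)\ge u(1)$, because $N_k(2)\le N_k(1)$. Consequently,

$$
\widehat f_k^{\,\circ}(1)=u(1),\qquad \widehat f_k^{\,\circ}(2)\ge u(1)+1,\qquad \widehat f_k^{\,\circ}(3)\le B. \tag{14}
$$

Suppose that $\pi_k(3)>0$. For small $\tau>0$, the vector $\pi_k+\tau(-B,\,B+1,\,-1)$ is a policy. By (13), its estimated cost is smaller than that of $\pi_k$. By (14), its estimated reward is larger by at least $\tau(u(1)+1)>0$. This contradicts optimality and completes the induction.

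Every episode thus has value $\pi_k(2)\le1/3$, and the regret is at least $2K/3$. ∎

**Remark 10.** The two parts correspond to two steps in Yu et al. (2024).

Part (a) contradicts their choice $K_0=\widetilde{\mathcal O}(H^3S^2A/\Delta^2)$, which is polylogarithmic in $K$ on this instance. Its derivation bounds the first $K_0$ widths by a multiple of $\sqrt{K_0}$, although $U_k$ contains $\sqrt K$.

Part (b) contradicts the regret bound. For term (II) of their decomposition, they sum the widths along mixtures of $\pi^*$ and $\pi_b$. A bound such as (8) applies to the executed policies, and these mixtures need not be executed. With the estimators (4), that term is nonpositive by Lemma 8.

## 7 Conclusion

One backward induction on $\phi(u)=u+\lambda u^2/(2H)$ gives zero constraint violation and regret $\widetilde{\mathcal O}((\bar C-\bar C_b)^{-1}H^{2.5}S\sqrt{AK})$. With $\lambda=\theta$, it justifies the pessimism term of Yu et al. (2024). With $\lambda=1$, it transfers the widths from the optimistic kernel to the true one. Truncating the pessimism term keeps the reward bonus proportional to the cost penalty, which is what optimism requires. We do not address the factor $\sqrt S$ that separates the bound from the unconstrained lower bound $\Omega(H^{1.5}\sqrt{SAK})$ of Domingues et al. (2021) when $\Delta=\Omega(H)$.

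## Appendix A. Related Work

**Zero Constraint Violation.** Scaling the reward bonus by the inverse slack appears in Pacchiano et al. (2021) for bandits and in Liu et al. (2021) for CMDPs. The planning problem (10) is due to Bura et al. (2022), whose reward bonus has no cap. The function $U_k$, which is responsible for the exponent $2.5$, is due to Yu et al. (2024).

Stradi et al. (2025) introduced S-OPS for adversarial losses. Zuo and Stradi (2026) sharpened its analysis and obtained an additive term linear in $1/\Delta$, as in Theorem 6. They also showed how to replace $\Delta$ in the leading term by the largest slack of any policy. In the present notation, their leading terms scale with $H^3$.

**Comparing Values under Two Kernels.** The law of total variance is the standard route to sharp horizon dependence (Azar et al., 2017). Another route uses the Hellinger distance or triangular discrimination (Foster et al., 2021; Wang et al., 2024; Zhang, 2026), and multiplicative changes of measure similar to Lemma 3 are familiar there. The proof closest to ours is that of Lee and Oh (2025), who show that a bonus proportional to $1/N$ makes value iteration optimistic up to an error of order $\lambda H$. The confidence set (2), the conversion of its radius from $\bar q$ to $q$, and bounds like Lemma 1(c) are standard; see Jin et al. (2020).

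## Appendix B. Good Event

We use the following empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). Let $Y_1,\dots,Y_n\in[0,1]$ be i.i.d., where $n\ge2$. Let $\bar Y$ be their average and $\widehat\sigma^2=\frac1{n-1}\sum_i(Y_i-\bar Y)^2$ their sample variance. With probability at least $1-\delta'$,

$$
\mathbb EY_1-\bar Y\le\sqrt{\frac{2\widehat\sigma^2\ln(2/\delta')}{n}}+\frac{7\ln(2/\delta')}{3(n-1)}.
$$

**Proof of Lemma 1.** For each triple $(s,a,h)$, list the observations from its successive visits. If there are fewer than $K$, extend the list with fresh samples.

(a) Where $N_k\le1$, the radius in (2) exceeds $1$, so there is nothing to prove. For $2\le n\le K$ and a state $s'$, let $Y_i$ indicate that the $i$th listed transition leads to $s'$. These variables are i.i.d., and $\widehat\sigma^2/n\le\bar Y/(n-1)$. Applying the inequality to $Y_i$ and to $1-Y_i$, with $\delta'=2e^{-2L}$, gives (2) for $Q=P$ when $N_k=n$. A union bound over $(s,a,s',h,n)$ leaves failure probability at most $4HS^2AKe^{-2L}\le4\delta$.

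(b) Where $N_k=0$, we have $R_k\ge1$, so the claim holds. For $n\ge1$, the Chernoff bound shows that the average of the first $n$ noise terms exceeds $\sqrt{L/n}$ in absolute value with probability at most $2e^{-L}$. A union bound over rewards, costs, and $(s,a,h,n)$ leaves failure probability at most $4HSAKe^{-L}=4\delta$.

(c) Let $(s_h^k,a_h^k)_{h\le H}$ be the trajectory of episode $k$, and put

$$
X_k=\frac1H\sum_{h=1}^H\frac{1}{n_k(s_h^k,a_h^k,h)}\in[0,1].
$$

Given the earlier episodes, $X_k$ has mean $\mu_k=V^{\pi_k}(x_k,P)/(H^2SL)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-X_k}$ is at most $e^{-\mu_k/2}$. Hence $\mathbb E\exp\big(\sum_k(\mu_k/2-X_k)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_k\mu_k\le2\sum_kX_k+2\ln(1/\delta).
$$

At the $j$th visit to a triple, $n_k=\max\{1,j-2\}$. Summing over at most $K$ visits to each of the $HSA$ triples gives $\sum_kX_k\le SA(3+\ln K)$. Therefore $\sum_k\mu_k\le2SA(3+L)\le8SAL$, which is (c).

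The three failure probabilities add up to at most $9\delta$. ∎
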